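# The Price of Determinism: Exact Spike Lower Bounds for Charge-Conserving Neuromorphic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, You, He and Zhang showed that every acyclic quantized neural network (QANN) can be run as a charge-conserving spiking network whose final output is independent of spike timing. We prove that no such conversion can also guarantee few spikes. A QANN with $n$ two-level neurons computes the first $n$ binary digits of a real input, and with a clock each input change costs at most $n$ spikes. Without a clock, every network of their spiking neurons that computes this function has a worst-case cost of at least $2^n-1$ spikes per input change. This holds for any size, weights, quantizers and feedback. Their conversion attains $2^n-1$, so it is exactly optimal. If each synapse has a fixed delay, the optimum is unchanged for two-level neurons. For multi-level neurons it falls to $2^{\Theta(\sqrt n)}$, where the lower bound allows external charge at every neuron. For Boolean inputs, polynomial size and quasi-polynomial spike cost characterize nonuniform NC.

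## 1. Introduction

Spiking neural networks (SNNs) spend energy when something changes. This makes them attractive for streams, where a network can keep its state and process only the difference between successive inputs. Yan et al. (2026) showed that this can be done exactly and without a clock. An acyclic network of their charge-conserving neurons always settles at the output of the QANN with the same weights, and their Theorem 5.4 converts any acyclic QANN into such a network.

That theorem does not bound the spikes spent before the network settles. A neuron that fires on partial information must later retract its spike, and its successors may react to both messages. One could hope to suppress this effect with more neurons, other encodings or feedback. **Can any conversion keep the timing guarantee and approach the spike count of a clocked evaluation?**

We show that none can. Let the input rise slowly from 0 to 1 and then drop back in one jump. Every threshold is crossed equally often in both directions. At a given neuron, the many small input steps all push the same way. The opposite crossings must therefore come from other neurons' spikes or from the single jump. We choose delays that reproduce these crossings without the small steps. One input event then costs half as much as the entire slow sweep.

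There are three contributions.

- **A lower bound for all networks.** The worst-case number of spikes per input event is at least half the number of jumps of the computed function (Theorem 4.5).
- **The exact cost of conversion.** For an explicit QANN with $n$ two-level neurons, the optimal cost is $2^n-1$, and no QANN with $n$ such neurons costs more (Theorem 5.1). Theorems 5.2 and 5.3 treat fixed delays.
- **A characterization for Boolean inputs.** Polynomial size and quasi-polynomial cost are achievable exactly for functions with efficient parallel circuits (Theorem 5.4).

## 2. Related Works

**Charge conservation and streaming.** You et al. (2025) applied charge conservation to visual streams, and Yan et al. (2026) developed the continuous-time theory used here. Their Remark 4.7 argues that total input charge alone does not bound the number of spikes. We instead count every input event, which gives each acyclic network a finite cost, and we optimize over all networks. Oh and Lee (2026) study approximate tracking of streams in discrete time.

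**Asynchrony and spike counts.** Koopman et al. (2024) measure the effects of removing layer synchronization. Raptis and Stratigopoulos (2026) find inputs that increase the synaptic operations of trained SNNs by factors of 1.5 to 2.6. Hitron and Parter (2019) construct neural synchronizers, assuming a known bound on delays. The energy complexity of Uchizawa et al. (2006) counts active gates in the settled state and ignores transients.

**Glitches in circuits.** It is classical that a particular circuit can switch exponentially often. Brzozowski and Ésik (2003) and Brzozowski and Gheorghiu (2005) give a calculus for counting the transitions of a given circuit. Kissin (1991) and Aggarwal et al. (1988) study switching energy weighted by wire length, and the latter separate models with and without repeated switching. Ikenmeyer et al. (2019) bound the size of hazard-free circuits. Our bound concerns every network for a given function, including networks of unlimited size with multi-level neurons. We know of no published bound of this kind that is exponential in the clocked cost.

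**Borrowed tools.** Bit extraction (Bartlett et al., 1998) and oscillation counting (Telgarsky, 2016) are standard ways to show that depth saves neurons. Here oscillations show that depth does not save spikes. In Theorems 5.3 and 5.4 we group vertices by the logarithm of a path count, a form of heavy-path decomposition also used by Ganardi et al. (2021).

## 3. Charge-Conserving SNNs and Their Spike Cost

### 3.1 Single Neuron Dynamics

We use the generalized ST-BIF neuron of Yan et al. (2026, Section 5.1), described through its total received charge $z=Q+CV$.

A neuron has finitely many distinct thresholds. We write $\theta_b$ for the value of threshold $b$. The neuron's *level* $\ell$ is the number of its thresholds with $\theta_b\le z$. Its output is $\sigma(\ell)$, for an arbitrary real function $\sigma$. When $z$ crosses $b$ upward, the neuron emits one spike carrying the output increment $\eta_b$. A downward crossing emits $-\eta_b$. We call one spike of each direction at $b$ a *pair*.

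Deleting a threshold with $\eta_b=0$ changes no output and adds no spike. A neuron without thresholds can be absorbed into biases. We therefore assume that every neuron has a threshold and that all $\eta_b\ne0$.

### 3.2 Network Coupling and Input Streams

The input $x$ lies in $[0,1]$, except in Section 5.3. Initially $x=0$, nothing is in flight, and neuron $i$ has charge $z_i=\beta_i+\sum_jW_{ij}\sigma_j(\ell_j)$.

An *input event* replaces $x$ by any $x'$ and immediately adds $A_i(x'-x)$ to every $z_i$. A spike $\pm\eta_a$ of neuron $j$ places an impulse $\pm W_{ij}\eta_a$ on every synapse $j\to i$, that is, wherever $W_{ij}\neq0$. Impulses are delivered one at a time, and the receiver emits its spikes before handling the next one. An *execution* is a finite sequence of events and deliveries.

A network *tracks* $f=(f_1,\dots,f_n)$ if $n$ distinct designated neurons output $f(x)$ whenever nothing is in flight. In an acyclic network, the settled charges and levels are the QANN values, given by
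$$\bar z_i(x)=\beta_i+A_ix+\sum_jW_{ij}\,\sigma_j\big(\bar\ell_j(x)\big).$$

**Definition 3.1 (Spike gain).** The *gain* of a network is the supremum, over executions with at least one event, of the number of spikes divided by the number of events. We use three versions.

- $\Gamma$: each impulse has its own delay, so any impulse in flight may be delivered next.
- $\Gamma_{\rm fix}$: each synapse has one delay $\tau_{ij}$ and delivers impulses in emission order. The supremum includes the choice of delays.
- $\Gamma^+_{\rm fix}$: as for $\Gamma_{\rm fix}$, but an event may also inject any charge into one neuron. The injections into each neuron must sum to zero.

We use the last two only for acyclic networks. The determinism proof of Yan et al. covers all three settings, since it allows an external current at every neuron and uses only total charges.

## 4. Spike Lower Bounds under Temporal Stochasticity

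We first count threshold crossings at one neuron, and then turn these counts into an execution of the network. Until Lemma 4.4, the network is acyclic.

### 4.1 Single-Neuron Crossing Balance

For inputs $x,x'$, define the *reference path* of neuron $i$ from $\bar z_i(x)$ to $\bar z_i(x')$ as follows.

- Its first step is $A_i(x'-x)$. This step has *type* $*$.
- Then, in a fixed order, it takes one step $\pm W_{ij}\eta_a$ for each predecessor $j$ and each threshold $a$ between the levels $\bar\ell_j(x)$ and $\bar\ell_j(x')$. The sign is the direction in which $j$ moves. This step has *type* $a$.

A step with endpoints $z<z'$ *covers* the thresholds of $i$ in $(z,z']$.

Fix a *sawtooth*: a sequence $0=x_0<x_1<\dots<x_M=1$ followed by $x_{M+1}=0$. For a threshold $b$ of $i$, let $q(b)$ count its upward crossings by the sequence $\bar z_i(x_0),\dots,\bar z_i(x_{M+1})$. The sequence is closed, so there are also $q(b)$ downward crossings. Put $q(*)=1$.

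Concatenate the reference paths of $i$ along the sawtooth. If $A_i\ge0$, call its negative steps *backward*. If $A_i<0$, call its positive steps backward.

**Lemma 4.1 (Backward steps cover every threshold).** *At each neuron there are at most $q(a)$ backward steps of each type $a$, including $a=*$. Each threshold $b$ of the neuron is covered by at least $q(b)$ backward steps.*

Thus at most one of the $M+1$ input steps is needed to account for all backward crossings. The proof is in Appendix A.1.

### 4.2 Network-Level Amplification

A *selection* picks one backward step $S(a,i)$ for every neuron $i$ and every type $a$ that has a backward step at $i$. Set $r(*)=1$. For the thresholds $b$ of each neuron $i$, in topological order, set
$$r(b)=\sum_{a\,:\ S(a,i)\text{ covers }b}r(a).\tag{1}$$

**Lemma 4.2 (One step per type suffices).** *Some selection satisfies $\sum_b r(b)\ge\sum_b q(b)$, where the sums run over all thresholds.*

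Let $T$ be the sum, over synapses $j\to i$, of the number of thresholds of $j$.

**Lemma 4.3 (Selected steps can be repeated).** *For every selection and every integer $K\ge1$, some execution has at most $2K+2T+2$ events and at least $2K\sum_b r(b)$ spikes.*

To handle feedback, call a neuron a *source* if input events alone, with no deliveries, can make it spike.

**Lemma 4.4 (Gain bounds the number of walks).** *In any network, at most $\Gamma$ directed walks start at a given source. If $\Gamma<\infty$, the neurons reachable from sources form an acyclic network, and the other neurons never spike.*

For a function $g$ on $[0,1]$, let $V(g)$ be the supremum of $\#\{k:g(x_k)\ne g(x_{k-1})\}$ over finite increasing sequences. For a right-continuous step function, this is its number of jumps.

**Theorem 4.5 (Oscillation lower bound).** *Every network that tracks $f=(f_1,\dots,f_n)$, with or without cycles, satisfies*
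$$\Gamma\ \ge\ \sum_{s=1}^n\left\lceil \frac{V(f_s)}2\right\rceil.\tag{2}$$
*If the network is acyclic, an execution with at most $4(T+1)$ events already attains half of this ratio.*

*Proof sketch.* Lemma 4.4 reduces the claim to acyclic networks. On a fine sawtooth, the thresholds of output $s$ satisfy $2\sum_bq(b)\ge V(f_s)$. Lemmas 4.2 and 4.3 turn these crossings into spikes. Complete proofs are in Appendix A.

### 4.3 Implications and Scope

**Depth saves at most a factor of two.** A right-continuous step function $g$ is tracked by one neuron with $V(g)$ thresholds and gain at most $V(g)$. By (2), no architecture improves on this lookup table by more than a factor of two.

**Active cycles have infinite gain.** Yan et al. give particular cyclic networks that lose determinism. Lemma 4.4 shows that every cycle through a neuron that can spike makes $\Gamma$ infinite.

**Kernels and refractory periods do not help.** The executions used for Theorem 4.5 are sequential. With enough time between deliveries, they can be realized with any nonnegative normalized kernels of finite support and any finite refractory periods.

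**What the bound assumes.** It is a worst-case statement, with no bound on delays relative to neuron response times. It says nothing about the mean cost under a given delay distribution. It also uses the ST-BIF rule that a spike moves one level. A neuron that could skip arbitrarily many levels would evaluate any step function with one spike.

## 5. Optimal Realization of QANNs as SNNs

### 5.1 The Direct Conversion Is Optimal

Let $\mathrm{Bits}_n(x)=(y_1,\dots,y_n)$ be computed by the QANN
$$y_s=\mathbf 1\Big[x-\sum_{t<s}2^{-t}y_t\ \ge\ 2^{-s}\Big].$$
These are the first $n$ binary digits of $x$, with $1=0.11\ldots$ in binary. A clocked evaluation updates each neuron once, after its predecessors, and so uses at most $n$ spikes per event.

**Theorem 5.1 (Exact cost of conversion).** *The direct conversion of any acyclic QANN with $n$ two-level neurons has $\Gamma\le2^n-1$. Every network that tracks $\mathrm{Bits}_n$ has $\Gamma\ge2^n-1$.*

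*Proof.* A two-level neuron emits at most one spike per impulse. After $m$ events, the spike counts in topological order satisfy $N_i\le m+\sum_{j<i}N_j$. Hence $N_i\le2^{i-1}m$, and the total is at most $(2^n-1)m$. Conversely, $V(y_s)=2^s-1$, so (2) gives $\Gamma\ge\sum_s2^{s-1}=2^n-1$. ∎

**Remark (Approximation).** Suppose an output $g$ agrees with $y_n$ on a set of measure $\frac12+\varepsilon$. On an interval where $g$ is constant, the agreement exceeds half the length by at most $2^{-n-1}$. Hence $V(g)+1\ge\varepsilon2^{n+1}$, and $\Gamma\ge\varepsilon2^n-\frac12$.

### 5.2 Realization under Fixed Delays

Lemma 4.3 lets impulses overtake each other on a synapse. For two-level neurons this is unnecessary.

**Theorem 5.2 (Two-level neurons).** *For acyclic networks of two-level neurons, (2) holds with $\Gamma_{\rm fix}$ in place of $\Gamma$. Their optimal gain for $\mathrm{Bits}_n$ is therefore exactly $2^n-1$.*

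*Proof sketch.* Give the synapses widely separated delays. While a burst of spikes arrives on one synapse, the other synapses reflect the input at unrelated times. We choose the input at those times so that the burst repeats the selected step. See Appendix B.2.

Multi-level neurons can exploit ordered delivery, but their cost remains superpolynomial on the episodes that Yan et al. allow.

**Theorem 5.3 (Multi-level neurons).** *Let $k=\lceil\sqrt n\rceil$. Over all acyclic networks that track $\mathrm{Bits}_n$,*
$$2^{\sqrt{n/3}-1}\ \le\ \inf\Gamma^+_{\rm fix}\ \le\ (k+1)\,6^k.$$
*The upper bound holds whenever synapses preserve order.*

*Proof sketch.* For the upper bound, extract $k$ digits in base $2^k$. For the lower bound, the gain bounds both the number of paths and the number of levels. These quantities limit how often the output can oscillate. See Appendices B.3 and B.4.

Ordered delivery has no effect on the final output of an acyclic network, yet it lowers the optimal cost from $2^n-1$ to $2^{O(\sqrt n)}$.

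### 5.3 Boolean Inputs

Now let $x\in\{0,1\}^d$, let each $A_i$ be a row vector, and let an event flip one bit. The *size* of a network is $d$ plus its total number of thresholds. Nonuniform NC consists of the function families with fan-in-two circuits of polynomial size and polylogarithmic depth.

**Theorem 5.4 (Spike gain and parallel time).** *If a network of size $S$ and finite gain $\Gamma$ tracks a nonconstant Boolean function, that function has a fan-in-two circuit of size $S^{O(1)}$ and depth $O(\log^2S\cdot\log(S\Gamma))$. A family is tracked with size $d^{O(1)}$ and gain $2^{(\log d)^{O(1)}}$ if and only if it lies in nonuniform NC.*

The proof is in Appendix C. Every function in P has polynomial-size QANNs. A conversion with polynomial size and polynomial gain for Boolean inputs would therefore place P in nonuniform NC.

## 6. Conclusion

Charge conservation makes the output independent of timing, but it can raise the worst-case cost of an input event from $n$ spikes to $2^n-1$. No redesign of the network avoids this. A better guarantee needs an additional resource, such as ordered delivery, bounded delays or a different neuron.

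One case remains open. For multi-level neurons with fixed delays and no injections, we have the upper bound $2^{O(\sqrt n)}$ but no superpolynomial lower bound.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

A threshold $a$ of a predecessor $j$ contributes $q(a)$ steps $+W_{ij}\eta_a$ and $q(a)$ steps $-W_{ij}\eta_a$. Exactly $q(a)$ of these are backward. The input increases in every transition except the last, so only the last step of type $*$ can be backward.

The concatenated path visits $\bar z_i(x_0),\dots,\bar z_i(x_{M+1})$ in order. It therefore crosses $b$ at least $q(b)$ times in each direction. Each crossing in the backward direction is made by a different backward step covering $b$. ∎

### A.2 Proof of Lemma 4.2

Choose each $S(a,i)$ independently and uniformly among the backward steps of type $a$ at $i$. We show that $\mathbb E\,r(b)\ge q(b)$ by induction in topological order, starting from $r(*)=q(*)$.

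Let $b$ belong to $i$. Let $N(a)$ count the backward steps of type $a$ at $i$, and let $N(a,b)$ count those covering $b$. The value $r(a)$ depends only on choices at earlier neurons, so it is independent of $S(a,i)$. By induction and Lemma 4.1, $\mathbb E\,r(a)\ge q(a)\ge N(a)$. Therefore
$$\mathbb E\,r(b)=\sum_{a:N(a)>0}\mathbb E\,r(a)\,\frac{N(a,b)}{N(a)}\ \ge\ \sum_aN(a,b)\ \ge\ q(b).$$
Some selection attains at least the mean of $\sum_br(b)$. ∎

### A.3 Proof of Lemma 4.3

Say the network is *at $x$* if the input is $x$ and $z_i=\bar z_i(x)$ for all $i$. Impulses may still be in flight. The network starts at 0.

*Moves.* To move from $x$ to $x'$, apply the input event. Then, for each neuron in topological order, deliver the remaining steps of its reference path. These impulses exist: each predecessor $j$ has already travelled from $\bar z_j(x)$ to $\bar z_j(x')$ during this move, and so has crossed every threshold between them in the required direction. Leave all other impulses in flight. The network is now at $x'$.

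*Repetitions.* Just after a neuron takes a step, we may undo and redo that step, provided the two impulses are available. This restores its charge and emits one pair at every threshold covered by the step. Call such pairs *spare*. Moves never need spare pairs, so inserting repetitions does not disturb a move.

*The execution.* Move to 1 and then to 0. Immediately after the input event of the second move, insert $K$ input pulses $0\to1\to0$. These repeat $S(*,i)$ exactly $K$ times at every neuron $i$ where it is defined.

Next, process the neurons $i$ in topological order. We maintain that each threshold $a$ of a processed neuron has emitted $Kr(a)$ spare pairs, which remain in flight toward every unprocessed successor.

For each selected step $S(a,i)$ with $a\ne*$, let $x_{k-1}\to x_k$ be the transition containing it. Move to $x_{k-1}$ and then to $x_k$. When $i$ takes $S(a,i)$, insert $Kr(a)$ repetitions, using the spare pairs of $a$ on the synapse into $i$. After all these steps, (1) shows that each threshold $b$ of $i$ has emitted $Kr(b)$ spare pairs, as required.

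At most $T$ selected steps have $a\neq *$, and each uses at most two events. The execution thus has at most $2K+2T+2$ events and at least $2K\sum_br(b)$ spikes. ∎

### A.4 Proof of Lemma 4.4

Let $j$ be a source, and fix a length bound $h$. Constants in $O(1)$ may depend on the network and on $h$, but not on $K$.

With no deliveries, alternate between two inputs for which $z_j$ lies on opposite sides of some threshold $a_j$. Using $2K+O(1)$ events, we obtain $K$ pairs at $a_j$. Choose any threshold $a_i$ at each other neuron $i$.

We assign to each walk from $j$ of length at most $h$ its own $K-O(1)$ pairs, emitted at the chosen threshold of its last neuron. The walk of length zero receives the pairs above.

Suppose a walk ending at $v$ has its pairs, and let $v\to i$ be a synapse. Those pairs have left on this synapse $K-O(1)$ impulses of each value $\pm\delta$, where $\delta=|W_{iv}\eta_{a_v}|>0$. Deliver impulses of one sign until $z_i\in[\theta_{a_i}-\delta,\theta_{a_i})$. Then deliver $+\delta$ followed by $-\delta$ for as long as both remain. Each such round emits a pair at $a_i$, which we assign to the extended walk.

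All charges stay in a range independent of $K$, so each positioning uses $O(1)$ impulses. The extended walk therefore receives $K-O(1)$ pairs. There are finitely many walks of length at most $h$, and letting $K\to\infty$ shows that $\Gamma$ is at least their number. Now let $h\to\infty$.

If $\Gamma<\infty$, it follows that no cycle is reachable from a source. Every predecessor of an unreachable neuron is unreachable. The first unreachable neuron to spike would thus have received only input events, which would make it a source. So no unreachable neuron spikes. ∎

### A.5 Proof of Theorem 4.5

Assume $\Gamma<\infty$. By Lemma 4.4, we may absorb the unreachable neurons into biases and obtain an acyclic network. Any output removed in this way is constant and contributes zero to (2). From any input, delivering all impulses in topological order reaches the settled state, so the settled outputs equal $f$.

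Fix a sawtooth, and suppose $f_s$ changes $v_s$ times along $x_0,\dots,x_M$. Each change crosses a threshold of output neuron $s$. Its thresholds therefore satisfy $2\sum_bq(b)\ge v_s$. The output neurons are distinct and the $q(b)$ are integers, so the sum over all thresholds satisfies
$$\sum_bq(b)\ge\sum_s\lceil v_s/2\rceil.\tag{3}$$

Lemmas 4.2 and 4.3 with $K\to\infty$ give $\Gamma\ge\sum_s\lceil v_s/2\rceil$. In particular, every $V(f_s)$ is finite. Refining a sawtooth never decreases $v_s$, so a single sawtooth attains all the $V(f_s)$. This proves (2).

An acyclic network has finite gain, since each impulse causes boundedly many spikes at its receiver. Taking $K=T+1$ in Lemma 4.3 proves the last statement. ∎

## Appendix B. Proofs for Fixed Delays

### B.1 A Delay Schedule

Number the synapses $1,2,\dots$ in the topological order of their targets. Give synapse $e$ the delay $\tau_e=10^e$. The *links* into a neuron are its incoming synapses together with the input, which has delay 0.

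If the synapses into $i$ are numbered $p,\dots,p'$, put $H_i=10^p/4$. If there are none, put $H_i=2$. Let $D_i$ be the largest total delay of a path ending at $i$. The schedule has three properties.

**(D1)** If $j\to i$, then $D_j+H_j<H_i$. Indeed, either $D_j+H_j=2$, or $D_j<10^p/9$ and $H_j\le10^p/40$.

**(D2)** The intervals $\tau_e+[-H_i,H_i]$, for links $e$ into $i$, are disjoint. Their centres are distinct multiples of $10^p$.

**(D3)** For distinct links $e,e'$ into $i$, let $J(e,e')=\tau_e-\tau_{e'}+[-H_i,H_i]$. Over all neurons, these windows are disjoint from each other and from $[0,1]$.

To check (D3), note that for one neuron the centres are distinct nonzero multiples of $10^p$, by uniqueness of decimal expansions. Its windows lie in the region $\frac34 10^p\le|t|\le\frac54 10^{p'}$. These regions are disjoint for different neurons and avoid $[0,1]$.

Executions below start at a sufficiently negative time.

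### B.2 Proof of Theorem 5.2

Take a sawtooth attaining all $V(f_s)$ and a selection from Lemma 4.2. Each neuron has one threshold, so the types at $i$ correspond to the links into $i$. Write $r_i$ for the value (1) at the threshold of $i$.

Consider the selected step of a link $e$ into $i$. While the reference path takes this step, every other link $e'$ contributes its settled value for one of the two endpoints of the transition. Call that endpoint $\xi(e,e')$.

Hold the input at $\xi(e,e')$ throughout $J(e,e')$. During the time interval $[0,1]$, start at input 0 and apply $K$ pulses $0\to1\to0$. By (D3) these requirements are compatible. All other input changes can be made between the windows, so there are $2K+O(1)$ events.

We claim that $i$ emits at least $2Kr_i$ spikes during $[0,D_i+1]$. Let $e$ be a link whose selected step covers the threshold of $i$. If $e$ comes from neuron $j$, then by induction it delivers at least $2Kr_j$ impulses during $\tau_e+[0,D_j+1]$. If $e$ is the input, it delivers $2K$ impulses during $[0,1]$. In both cases this period lies in $[0,D_i+1]$ and, by (D1), in $\tau_e+[0,H_i]$.

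At time $t$, the contribution of a synapse $e'$ from $j'$ depends only on the input during $[t-\tau_{e'}-D_{j'},\,t-\tau_{e'}]$. The contribution of the input link depends only on the input at time $t$. For $t\in\tau_e+[0,H_i]$ and $e'\ne e$, these times lie in $J(e,e')$. Every other link therefore holds its settled value for $\xi(e,e')$.

Each impulse on $e$ in this period thus moves $z_i$ between the two endpoints of the selected step and causes a spike. By (D2), different links act at different times. Summing over them as in (1) proves the claim.

Letting $K\to\infty$ and using (3) gives the lower bound. The upper bound for $\mathrm{Bits}_n$ follows from $\Gamma_{\rm fix}\le\Gamma$ and Theorem 5.1. ∎

### B.3 Lower Bound in Theorem 5.3

Let $G=\Gamma^+_{\rm fix}$, and let
$$\pi_i=\mathbf 1[A_i\ne0]+\sum_{j\to i}\pi_j$$
count the paths from the input to $i$. Absorb the neurons with $\pi_i=0$ into biases; we never inject into them. Ignore input links with $A_i=0$.

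*Each neuron has at most $G$ thresholds.* Alternating large injections can cross all of its thresholds at every event.

*The path counts satisfy $\sum_i\pi_i\le G$.* Use the schedule of B.1 and choose a threshold $a_i$ at each neuron. Keep the input at 0, except for $K$ pulses $0\to1\to0$ during the time interval $(0,1)$. We arrange inductively that neuron $i$:

- receives impulses only during $[-H_i,D_i+H_i]$;
- returns to its initial charge;
- crosses $a_i$ at least $2K\pi_i$ times.

By induction and (D1), a link $e$ into $i$ is active only in the interior of $\tau_e+[-H_i,H_i]$. By (D2), the other links hold their initial values during this interval.

Suppose $e$ comes from $j$. Since delivery preserves order, every spike at $a_j$ moves $z_i$ between the same two distinct values. Inject a charge at the start of the interval that puts these values on opposite sides of $\theta_{a_i}$, and remove it at the end. This yields at least $2K\pi_j$ crossings of $a_i$. Treating the input link in the same way yields $2K$ crossings.

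This completes the induction. There are $2K+O(1)$ events, so letting $K\to\infty$ gives $\sum_i\pi_i\le G$. In particular, $G\ge1$ and there are at most $G$ neurons.

*Counting intervals.* Give neuron $i$ the *rank* $\lfloor\log_2\pi_i\rfloor$. Since $\pi_i\ge\sum_{j\to i}\pi_j$, no predecessor has larger rank, and at most one has the same rank. There are at most $1+\log_2G$ ranks.

Consider an interval of inputs on which all neurons of rank below $\rho$ have constant settled levels. Take a neuron of rank $\rho$ with $A_i\ne0$. For each of the at most $G+1$ levels of its same-rank predecessor, if it has one, at most $G$ inputs put its charge exactly on a threshold.

Mark these inputs for all neurons of rank $\rho$. There are at most $G^2(G+1)\le2G^3$ marks. They split the interval into at most $5G^3$ intervals, counting single points. On each, all neurons of rank $\rho$ are constant, by induction in topological order.

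Any partition of $[0,1]$ into intervals on which $y_n$ is constant has at least $2^n$ parts. Hence
$$2^n\le(5G^3)^{1+\log_2G}\le2^{3(1+\log_2G)^2},$$
which gives $G\ge2^{\sqrt{n/3}-1}$. ∎

### B.4 Upper Bound in Theorem 5.3

Let $B=2^k$. For $t=1,\dots,k$, digit neuron $t$ has thresholds $1,\dots,B-1$, outputs its level $h_t$, and has settled charge
$$B^tx-\sum_{s<t}B^{t-s}h_s.$$
The settled levels are the first $k$ digits of $x$ in base $B$, all equal to $B-1$ when $x=1$. Each of the $n\le k^2$ output neurons reads one digit with weight 1. It has thresholds among $1,\dots,B-1$ and outputs the required bit of that digit.

Consider an execution with $m$ events. A *volley* is the nonempty sequence of spikes caused by one impulse; it moves the level monotonically. Let $v_t$ count the volleys of digit neuron $t$.

Because synapses preserve order, the value $\tilde h_s$ delivered so far from $s$ to $t$ always lies in $\{0,\dots,B-1\}$. Between consecutive events,
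$$z_t=c-BY,\qquad Y=\sum_{s<t}B^{t-1-s}\tilde h_s,$$
with $c$ constant. Put $Y_0=\lfloor c/B\rfloor$. The level of $t$ is $B-1$ when $Y<Y_0$ and is 0 when $Y>Y_0$. It therefore depends only on the sign of $Y-Y_0$, taken in $\{-1,0,1\}$.

If $Y_0\notin[0,B^{t-1})$, this sign is constant. Otherwise it is determined by comparing each $\tilde h_s$ with the corresponding base-$B$ digit of $Y_0$.

The events cut the volleys delivered from $s$ into at most $v_s+m$ monotone runs. During each run, the comparison for $s$ changes at most twice. Each event also causes at most one volley directly. Hence
$$v_t\le m+2\sum_{s<t}(v_s+m).$$
By induction, $v_t+m\le2\cdot3^{t-1}m$. The digit neurons thus emit at most $B(3^k-1)m$ spikes.

Each of these spikes reaches at most $k$ output neurons and causes at most one spike in each. Injections into output neurons cause at most $Bm$ further spikes. The total is at most
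$$(k+1)B(3^k-1)m+Bm\le(k+1)6^km.\qquad∎$$

## Appendix C. Proof of Theorem 5.4

Every linear threshold function of $m$ bits can be written with integer weights of $O(m\log m)$ bits (Muroga et al., 1961). By carry-save addition, it therefore has a fan-in-two circuit of polynomial size and depth $O(\log m)$.

The proof of Lemma 4.4 applies unchanged to Boolean inputs. So we may assume the network is acyclic and every neuron is reachable from a source. Let $\pi_i$ count the paths from sources to $i$. Then
$$1\le\pi_i\le S\Gamma,\qquad \pi_i\ge\sum_{j\to i}\pi_j.$$
Define ranks as in B.3. There are at most $1+\log_2(S\Gamma)$ ranks, and each neuron has at most one predecessor of its own rank.

We compute the settled levels rank by rank, representing each level by indicator bits. Suppose all ranks below $\rho$ are done, and let $i$ have rank $\rho$. Fix a level of its same-rank predecessor, if it has one. Each comparison $\bar z_i\ge\theta_b$ is then a linear threshold function of $O(S)$ available bits. In depth $O(\log S)$ we obtain the table that maps the predecessor's level to the level of $i$.

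Following same-rank predecessors from $i$ gives a chain of at most $S$ tables, the earliest of which is constant. Two tables can be composed in polynomial size and depth $O(\log S)$. A balanced tree of compositions therefore finds the level of $i$ in depth $O(\log^2S)$. Do this in parallel for all neurons of rank $\rho$. The size is polynomial per neuron, and the total depth is $O(\log^2S\cdot\log(S\Gamma))$.

Thus polynomial size and quasi-polynomial gain imply membership in nonuniform NC.

Conversely, take a fan-in-two circuit over AND, OR and NOT with $s$ gates and depth $D$. Replace each gate by a two-level neuron. By induction, a gate at depth $h$ emits at most $2^hm$ spikes during $m$ events. The gain is therefore at most $s2^D$, which is quasi-polynomial for a nonuniform NC family. ∎
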